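# A Short Proof of Mean Tracking for Active and Adaptive Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main guarantee of Bu, Lu and Veeravalli for active and adaptive sequential learning: when sample sizes are chosen from an estimate of the change in the minimizers, the excess risk is asymptotically at most the target. The model assumptions make the loss globally Lipschitz, so the estimator can be analyzed with one pathwise inequality and the martingale strong law. Randomizing the initial point then turns the guarantee of the optimizer into a contraction. No likelihood asymptotics, sample splitting, exponential inequalities or earlier tracking theorems are used. An example shows that a premise on the sampling distribution, implicit in the original argument, cannot be removed, and a sample size rule that needs no such premise is provided.

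## 1 Introduction

A model of user preferences has to be refitted as those preferences move, and each refit costs labels. Bu, Lu and Veeravalli [1] describe such tasks by a sequence of maximum likelihood problems whose true parameters satisfy

$$\rho_t\triangleq\|\theta_t^*-\theta_{t-1}^*\|\le\rho,\qquad t\ge2, \tag{1}$$

with $\rho$ unknown. Their algorithm estimates $\rho$ from actively chosen samples and uses the estimate to decide how many labels to request next. Their main result [1, Theorem 2] says that the limit superior of the excess risk is at most a prescribed $\varepsilon$. It rests on [1, Theorem 3], which says that the estimate is eventually at least $\rho$. (Their Theorem 1, on the efficiency of a single step, plays no part in this guarantee and is not treated here.)

The existing proof has three components:

1. A finite-sample expansion of the maximum likelihood estimator, adapted from [2], bounds three error terms in expectation, with the help of sample splitting.
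2. A sub-Gaussian martingale inequality and the Borel–Cantelli lemma make these bounds almost sure. This part is written out only for $\rho_t\equiv\rho$.
3. A tracking theorem quoted from [3] converts the bound on $\rho$ into a bound on the risk.

Our contribution is a proof of both theorems that avoids these components. The first two are replaced by a Lipschitz bound and a second moment estimate, and the third by a coin toss. The whole argument is in Appendices A–C, and the only result it quotes is the strong law for square-integrable martingales. It treats sliding windows directly, and it applies to the iterates that the algorithm actually produces.

One point in the statement needs care. The proof in [1] takes $d/2$ as a bound on the Fisher information ratio of the sampling distribution. We prove the theorem for every valid bound, including $d/2$ whenever it is valid. If $d/2$ is used when it is not valid, the conclusion can be false (Appendix D).

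### 1.1 Related Work

The closest work is on *adaptive sequential learning* with passive samples [3, 4]. The sample size rule, the window functions, the triangle inequality (12), and the use of the diameter of the parameter set to bound conditional errors all come from there. The tracking theorem in that work assumes that the bound for the optimizer is affine in the squared initial distance [4, Theorem 3, condition C.2]. Our argument needs no such form. The algorithm and estimator studied here are those of [1], as is the idea of adding two strong convexity inequalities in (9). We know of no other proof of the theorem of [1].

In *active learning*, the sampling distribution used below and Assumption 1 are taken from Chaudhuri, Kakade, Netrapalli and Sanghavi [5]. Our Lemma 1 is a form of the familiar fact that an exponential family with a bounded sufficient statistic has a Lipschitz log-likelihood. Our coin toss is the *time-sharing* argument of information theory [6], applied to the initial point of an optimizer.

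Other methods for *unknown drift* select how much past data to keep [7, 8] or combine several step sizes [9]. They concern different algorithms from the one considered here.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendices.

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $s_+=\max\{s,0\}$.

At time $t$ there is a pool $\mathcal S_t$ of $N_t$ unlabeled points, with uniform distribution $U_t$. A query at $x\in\mathcal S_t$ returns a fresh label with density $p(y|x,\theta_t^*)$, where $\theta_t^*\in\Theta\subset\mathbb R^d$. The pools and parameters are deterministic. The loss is $\ell(y|x,\theta)=-\log p(y|x,\theta)$, and the risk and excess risk are

$$L_{U_t}(\theta)=\mathbb E_{X\sim U_t,\,Y\sim p(\cdot|X,\theta_t^*)}\,\ell(Y|X,\theta),\qquad F_t(\theta)=L_{U_t}(\theta)-L_{U_t}(\theta_t^*).$$

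The *mean tracking criterion* asks that $\mathbb EF_t(\hat\theta_t)\le\varepsilon$, for a given $\varepsilon>0$.

**Assumption 1.** The Hessian $H(x,\theta)=\nabla_\theta^2\ell(y|x,\theta)$ exists on $\Theta$ and is the same for all labels $y$.

For a distribution $\Gamma$ on $\mathcal S_t$, define the Fisher information and the Fisher information ratio by

$$I_\Gamma(\theta)=\mathbb E_{X\sim\Gamma}H(X,\theta),\qquad \tau_t^2(\Gamma)=\tfrac12\mathrm{Tr}\big(I_\Gamma^{-1}(\theta_t^*)I_{U_t}(\theta_t^*)\big).$$

Such a trace is taken to be infinite when $I_\Gamma$ is singular.

## 3 Algorithm

Fix weights $\alpha_t\in(0,1)$ and a starting point $\hat\theta_0\in\Theta$.

**Algorithm 1** ([1]). At each time $t\ge1$:

1. Find a distribution $\hat\Gamma_t^*$ on $\mathcal S_t$ that minimizes $\mathrm{Tr}\big(I_\Gamma^{-1}(\hat\theta_{t-1})I_{U_t}(\hat\theta_{t-1})\big)$.
2. Select a sample size $K_t$ as in Section 4.3.
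3. Draw $K_t$ independent points $X_{k,t}$ from $\bar\Gamma_t=\alpha_t\hat\Gamma_t^*+(1-\alpha_t)U_t$ and obtain their labels $Y_{k,t}$.
4. Run the optimizer on these samples, starting from $\hat\theta_{t-1}$, to obtain $\hat\theta_t\in\Theta$.
5. Compute $\hat\rho_t$ as in Section 4.4.

Let $\mathcal F_t$ be the history through time $t$. Both $\bar\Gamma_t$ and $K_t$ are $\mathcal F_{t-1}$-measurable.

## 4 Theoretical Performance Guarantees

We first list the remaining assumptions and the properties of $\bar\Gamma_t$ that we use. Section 4.3 contains the main theorem, and Section 4.4 the result on the estimator.

### 4.1 Assumptions

Only the following part of [1, Assumption 2] is needed. Convexity of $\Theta$ is implicit there in the use of strong convexity.

**Assumption 2** (Regularity). For all $t$:

1. $\Theta$ is compact and convex, has diameter $R$, and contains $\theta_t^*$ in its interior.
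2. $mI\preceq I_{U_t}(\theta)\preceq L_bI$ on $\Theta$, where $m>0$.
3. $\|\nabla\ell(y|x,\theta_t^*)\|_{I_{U_t}(\theta_t^*)^{-1}}\le L_1$ for all $x\in\mathcal S_t$ and all $y$.

The function $F_t$ is an average of Kullback–Leibler divergences, so it is minimized at the interior point $\theta_t^*$. Its Hessian is $I_{U_t}$, and Taylor's formula gives

$$\tfrac m2\|\theta-\theta_t^*\|^2\le F_t(\theta)\le B\triangleq\tfrac12L_bR^2. \tag{2}$$

The next condition is [1, Assumption 4]. Since the distribution and the sample size in Algorithm 1 are random, we spell out its meaning in that case. An *input* at time $t$ is a possibly random triple $(\theta_0,\Gamma,K)$. Given the triple, the optimizer starts at $\theta_0$ and receives $K$ fresh labeled samples drawn according to $\Gamma$.

**Assumption 3** (Optimizer). There is a function $b(\tau^2,\Delta,k)$, nondecreasing in $\tau^2$, $\Delta$ and $1/k$, with the following property. If an input at time $t$ satisfies $\mathbb E\|\theta_0-\theta_t^*\|^2\le\Delta^2$, and almost surely $\tau_t^2(\Gamma)\le\tau^2$ and $K\ge k$, then the output $\hat\theta$ satisfies

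$$\mathbb EF_t(\hat\theta)\le b(\tau^2,\Delta,k).$$

So that the sample size rule is defined, we assume that for each $\tau^2$ and $\Delta$ some $k$ gives $b\le\varepsilon$.

By Jensen's inequality, a monotone bound that is concave in $\Delta^2$ only has to be checked on deterministic inputs. This covers all the affine bounds to which the earlier proof applies, including the example in [1],

$$b(\tau^2,\Delta,k)=C_1\tau^2/k+C_2\Delta^2/k^2. \tag{3}$$

### 4.2 The Active Sampling Distribution

Let $\bar\tau_t^2$ be any deterministic numbers such that

$$\tau_t^2(\bar\Gamma_t)\le\bar\tau_t^2\quad\text{almost surely}. \tag{4}$$

**Remark 1.** The proof in [1] uses $b(d/2,\cdot,\cdot)$ as the guarantee for Step 4, which presumes (4) with $\bar\tau_t^2=d/2$. This value is exact for uniform sampling but can be too small for $\bar\Gamma_t$. The choice $\bar\tau_t^2=d/(2(1-\alpha_t))$ is always valid: Fisher information matrices are positive semidefinite, so $I_{\bar\Gamma_t}(\theta_t^*)\succeq(1-\alpha_t)I_{U_t}(\theta_t^*)$.

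Apart from (4), we use only that the importance weights $1/(N_t\bar\Gamma_t(x))$ are at most $1/(1-\alpha_t)$. By the following lemma, the weighted losses are then Lipschitz.

**Lemma 1.** *Under Assumptions 1 and 2, for every $x\in\mathcal S_t$ and every $y$, the function $\ell(y|x,\cdot)$ is $G$-Lipschitz on all of $\Theta$, where $G=2L_1\sqrt{L_b}$.*

### 4.3 Sample Size Selection Rule

As in [1], choose $K_1$ so that $b(\bar\tau_1^2,R,K_1)\le\varepsilon$.

**Theorem 1** (Mean tracking). *Suppose Assumptions 1–3 and (4) hold, and let $\hat\rho_t$ be the estimator of Section 4.4. If*

$$K_t\ge K_t^*\triangleq\min\Big\{K\ge1:\ b\big(\bar\tau_t^2,\ \sqrt{2\varepsilon/m}+\hat\rho_{t-1},\ K\big)\le\varepsilon\Big\},\qquad t\ge2,$$

*then*

$$\limsup_{t\to\infty}\big(\mathbb E[L_{U_t}(\hat\theta_t)]-L_{U_t}(\theta_t^*)\big)\le\varepsilon .$$

The case $\bar\tau_t^2=d/2$ is [1, Theorem 2], with the premise of Remark 1 made explicit. The left side is a number, so the qualifier "almost surely" used there can be omitted.

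### 4.4 Estimating the Change in Minimizers

The importance-weighted loss and the one-step estimate of [1] are

$$\hat L_t(\theta)=\frac1{K_t}\sum_{k=1}^{K_t}\frac{\ell(Y_{k,t}|X_{k,t},\theta)}{N_t\bar\Gamma_t(X_{k,t})},$$

$$\tilde\rho_t^2=\frac1m\Big[(\hat L_t-\hat L_{t-1})(\hat\theta_{t-1})-(\hat L_t-\hat L_{t-1})(\hat\theta_t)\Big]. \tag{5}$$

Despite the notation, $\tilde\rho_t^2$ may be negative.

These estimates are combined by window functions $h_w:\mathbb R^w\to\mathbb R$, $1\le w\le W$. For a sequence $u=(u_2,u_3,\dots)$, write $h^{(j)}(u)=h_w(u_j,\dots,u_{j-w+1})$ with $w=\min\{W,j-1\}$. As in [1], the window functions are nondecreasing in each argument and recover the bound $\rho$ from the true changes. Since they are applied to squares, the latter condition reads

$$h_W(\rho_j^2,\dots,\rho_{j-W+1}^2)\ge\rho^2,\qquad j>W. \tag{6}$$

Following [3, 4], we also take them to be Lipschitz, with constant $\lambda$ for the $\ell_1$ norm (see Remark 2). The functions $h_w=\frac{w+1}{w}\max$ have $\lambda=2$. The case proved in [1] is $\rho_t\equiv\rho$, $W=1$ and $h_1(s)=s$.

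Put $G_t=G/(1-\max_{i\le t+1}\alpha_i)$ and

$$\mu_t=\frac{2G_t}{m}\left(\sqrt{\frac{2\,b(\bar\tau_t^2,R,K_t)}{m}}+\frac{R}{\sqrt{K_t}}\right),\qquad D_t=\frac{2\lambda W}{t-1}\sum_{i=1}^t(\mu_i+\mu_i^2). \tag{7}$$

Let $r_t>0$ be any sequence with $tr_t\to\infty$. Set $\hat\rho_1=R$. For $t\ge2$, with $\tilde u=(\tilde\rho_i^2)_{i\ge2}$, set

$$\acute\rho_t^2=\frac1{t-1}\sum_{j=2}^th^{(j)}(\tilde u),\qquad \hat\rho_t=\sqrt{(\acute\rho_t^2+D_t+r_t)_+}. \tag{8}$$

**Theorem 2.** *Suppose Assumptions 1–3 and (4) hold. For any $\mathcal F_{t-1}$-measurable sample sizes $K_t\ge1$, almost surely $\hat\rho_t\ge\rho$ for all sufficiently large $t$.*

**Remark 2.** Theorem 2 takes the place of [1, Theorem 3], and compares with it as follows.

- The condition there is $\sum_t\exp\{-c(t-1)r_t^2\}<\infty$ for a certain $c>0$. It forces $\sqrt t\,r_t\to\infty$, so every sequence allowed there is allowed here.
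- The proof there takes $\hat\theta_t$ to be an exact empirical minimizer. Here it is the output of any optimizer satisfying Assumption 3, which is what Theorem 1 requires.
- The statement there leaves $D_t$ unspecified. For the bound (3), with $\bar\tau_t^2$ as in Remark 1 and $\sup_t\alpha_t<1$, our $D_t$ is $O(t^{-1}\sum_{i\le t}K_i^{-1/2})$. The correction in the original proof has the same order in the sample sizes. The constants differ, and ours do not involve the unknown $\theta_i^*$.
- Any larger correction also works. Replacing each $K_i$ in (7) by a deterministic lower bound gives a deterministic $D_t$.
- The Lipschitz condition on $h_w$ serves only to keep $D_t$ small. Lemma 1 gives $\tilde\rho_j^2\ge-2G_tR/m$ for $j\le t$. Monotonicity alone therefore bounds $\acute\rho_t^2$ below by a constant, and some constant $D_t$ always suffices.

## 5 Conclusions

The mean tracking guarantee for active and adaptive sequential learning follows from two observations. A label-independent Hessian and a bounded score make the loss Lipschitz, so the dependence between the iterates and the samples never has to be analyzed. A guarantee stated in terms of the mean squared initial distance deteriorates at most linearly in that quantity, so early underestimates of the change are forgotten geometrically. Neither observation depends on how the active distribution is chosen in Step 1.

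## Appendix A. Proof of Lemma 1

For two labels $y,y'$, the function $\ell(y|x,\cdot)-\ell(y'|x,\cdot)$ has zero Hessian and is therefore affine. Evaluating its gradient at $\theta_t^*$ shows that its slope has norm at most $2L_1\sqrt{L_b}=G$. Hence, for fixed $\theta,\theta'\in\Theta$, any two values of

$$y\mapsto\ell(y|x,\theta)-\ell(y|x,\theta')$$

differ by at most $G\|\theta-\theta'\|$. This function is the logarithm of a ratio of two probability densities, so it is neither everywhere positive nor everywhere negative. Its absolute value is therefore at most $G\|\theta-\theta'\|$. ∎

## Appendix B. Proof of Theorem 2

We use the strong law for martingales [10, §§12.13–12.14]. Let $M$ be a martingale with $M_0=0$ and $\mathbb EM_t^2<\infty$ for each $t$, and let $\langle M\rangle_t=\sum_{i\le t}\mathbb E[(M_i-M_{i-1})^2|\mathcal F_{i-1}]$. Then, almost surely, $M_t$ converges if $\langle M\rangle_\infty<\infty$, and $M_t/\langle M\rangle_t\to0$ otherwise. In both cases $\sup_t(M_t-\langle M\rangle_t)<\infty$.

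Write $\hat F_t(\theta)=\hat L_t(\theta)-\hat L_t(\theta_t^*)$ and $\xi_t=\|\hat\theta_t-\theta_t^*\|$. With $\theta_0^*=\theta_1^*$, collect the errors made at time $t$ in

$$Z_t=\frac1m\Big(2G_t\xi_t+\big|(\hat F_t-F_t)(\theta_{t-1}^*)\big|+\big|(\hat F_t-F_t)(\theta_{t+1}^*)\big|\Big).$$

**One step.** By Lemma 1, $\hat L_t-\hat L_{t-1}$ is Lipschitz with constant $2G_{t-1}\le2G_t$. Replace the two iterates in (5) by the true parameters, and then apply (2):

$$\begin{aligned}m\tilde\rho_t^2&\ge\hat F_t(\theta_{t-1}^*)+\hat F_{t-1}(\theta_t^*)-2G_t\xi_t-2G_{t-1}\xi_{t-1}\\&\ge F_t(\theta_{t-1}^*)+F_{t-1}(\theta_t^*)-m(Z_t+Z_{t-1})\\&\ge m\,(\rho_t^2-Z_t-Z_{t-1}).\end{aligned} \tag{9}$$

**The sum of the errors.** Condition on $\mathcal F_{t-1}$. The input of the optimizer is then deterministic and starts within distance $R$ of $\theta_t^*$. By Assumption 3 and (2),

$$\mathbb E[\xi_t^2|\mathcal F_{t-1}]\le2\,b(\bar\tau_t^2,R,K_t)/m.$$

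For fixed $\theta$, the variable $\hat F_t(\theta)$ is an average of $K_t$ independent terms, each with mean $F_t(\theta)$ and absolute value at most $G_tR$. Its variance is thus at most $G_t^2R^2/K_t$. Minkowski's inequality now gives $\mathbb E[Z_t^2|\mathcal F_{t-1}]\le\mu_t^2$.

Each $Z_t$ is bounded and $\mathcal F_t$-measurable. Apply the strong law to $M_t=\sum_{i\le t}(Z_i-\mathbb E[Z_i|\mathcal F_{i-1}])$. Since $\mathbb E[Z_i|\mathcal F_{i-1}]\le\mu_i$ and $\langle M\rangle_t\le\sum_{i\le t}\mu_i^2$, there is an almost surely finite $C$ such that

$$\sum_{i=1}^tZ_i\le\sum_{i=1}^t(\mu_i+\mu_i^2)+C\qquad\text{for all }t. \tag{10}$$

**The windows.** Let $u=(\rho_i^2)_{i\ge2}$. Each $Z_i$ occurs in at most two of the inequalities (9), and each one-step estimate occurs in at most $W$ windows. The window functions are nondecreasing and $\lambda$-Lipschitz, so

$$(t-1)\acute\rho_t^2\ge\sum_{j=2}^th^{(j)}(u)-2\lambda W\sum_{i=1}^tZ_i .$$

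Together with (7) and (10), this yields

$$(t-1)(\acute\rho_t^2+D_t)\ge\sum_{j=2}^th^{(j)}(u)-2\lambda WC. \tag{11}$$

By (6), the right side is almost surely at least $(t-1)\rho^2-O(1)$. Since $(t-1)r_t\to\infty$, we have $\acute\rho_t^2+D_t+r_t\ge\rho^2$ for all large $t$. ∎

## Appendix C. Proof of Theorem 1

Put

$$a=\sqrt{2\varepsilon/m},\qquad\Delta=a+\rho,\qquad q=a/\Delta,\qquad v_t=\Big(\sqrt{\mathbb EF_t(\hat\theta_t)/\varepsilon}-1\Big)_+ .$$

We must show that $v_t\to0$. Fix $t\ge2$, and let $k$ be the least positive integer with $b(\bar\tau_t^2,\Delta,k)\le\varepsilon$. On the event $A_t=\{\hat\rho_{t-1}\ge\rho\}$, monotonicity of $b$ gives $K_t\ge k$. By (1), (2) and Minkowski's inequality,

$$\big(\mathbb E\|\hat\theta_{t-1}-\theta_t^*\|^2\big)^{1/2}\le a(1+v_{t-1})+\rho=\Delta(1+qv_{t-1}). \tag{12}$$

For the analysis only, toss an independent coin that shows heads with probability $\pi=(1+qv_{t-1})^{-2}$. If it shows heads and $A_t$ occurs, give the optimizer its actual input $(\hat\theta_{t-1},\bar\Gamma_t,K_t)$. Otherwise give it $(\theta_t^*,\bar\Gamma_t,k)$.

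This mixed input always has at least $k$ samples, and by (12) its mean squared initial distance is at most $\Delta^2$. Assumption 3 bounds its expected excess risk by $\varepsilon$. Since $F_t\ge0$, it follows that

$$\pi\,\mathbb E\big[F_t(\hat\theta_t)\mathbf 1_{A_t}\big]\le\varepsilon .$$

Using $F_t\le B$ outside $A_t$, we obtain $\mathbb EF_t(\hat\theta_t)\le\varepsilon(1+qv_{t-1})^2+B\,\mathbb P(A_t^c)$. Taking square roots gives

$$v_t\le q\,v_{t-1}+\sqrt{B\,\mathbb P(A_t^c)/\varepsilon}. \tag{13}$$

The sequence $v_t$ is bounded by (2), and $\mathbb P(A_t^c)\to0$ by Theorem 2. Thus $\limsup v_t\le q\limsup v_t$. If $\rho>0$, then $q<1$ and $v_t\to0$. If $\rho=0$, then $A_t$ always occurs and $v_1=0$ by the choice of $K_1$, so (13) gives $v_t=0$ for every $t$. ∎

**Remark 3** (Random changes). In [1], the window condition carries an expectation. This comes from the example in [4], where the $\rho_t$ are independent random variables. Theorem 1 also holds in that setting, with (6) in expectation, provided the parameter path is drawn in advance and $\sqrt t\,r_t\to\infty$, as in [1].

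Indeed, (11) and (13) hold conditionally on the path. The terms $h^{(j)}(u)$ are bounded, and two of them are independent when their indices differ by at least $W$. Their sum therefore has mean at least $(t-1)\rho^2-O(1)$ and variance $O(t)$. Chebyshev's inequality and (11) give $\mathbb P(A_t^c)\to0$. Taking $L^2$ norms over the path in (13) gives the same recursion for $\|v_t\|_{L^2}$, and the conclusion follows as before.

## Appendix D. Condition (4) Cannot Be Removed

This appendix is not used in the proofs above. We show that the rule with $\bar\tau_t^2=d/2$ can miss the target when (4) fails, whatever estimate of $\rho$ is used.

Take $d=1$, $\Theta=[-2,2]$, $\mathcal S_t=\{-1,1\}$, $\theta_t^*=(-1)^t$ and $\alpha_t=1/2$. The labels are binary, with $p(1|x,\theta)=\sigma(\theta-x)$ and $\sigma(s)=1/(1+e^{-s})$. Then $\rho_t\equiv2$ and $H(x,\theta)=\sigma'(\theta-x)\ge m\triangleq\sigma'(3)$. The first three derivatives of the loss are bounded, so all of Assumptions 1–3 of [1] hold.

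Let the optimizer return the exact maximum likelihood estimate $\hat\theta$ over $\Theta$. We claim that for $K$ samples from any $\Gamma$, uniformly in $\Gamma$ and $t$,

$$\mathbb EF_t(\hat\theta)=\tau_t^2(\Gamma)/K+O(K^{-3/2}). \tag{14}$$

Let $S$ and $J$ be the first and second derivatives of the average sample loss at $\theta_t^*$. Put $z=\hat\theta-\theta_t^*$ and $J_0=I_\Gamma(\theta_t^*)$. Strong convexity gives $|z|\le|S|/m$. If $|S|<m$, then $\hat\theta$ is interior, so $0=S+Jz+O(z^2)$ and

$$z=-S/J_0+O\big(S^2+|S|\,|J-J_0|\big).$$

This estimate is trivial if $|S|\ge m$. Both $S$ and $J-J_0$ are averages of $K$ independent, bounded, centered variables, so their third absolute moments are $O(K^{-3/2})$. Since $\mathbb ES^2=J_0/K$ and $F_t(\hat\theta)=\frac12I_{U_t}(\theta_t^*)z^2+O(|z|^3)$, (14) follows.

Assumption 3 therefore holds with $b=\tau^2/K+C_0K^{-3/2}$ for a constant $C_0$. This bound does not depend on $\Delta$. The rule with $d/2$ thus selects the same $K$ at every time, and $K\sim1/(2\varepsilon)$ as $\varepsilon\to0$.

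With probability $1-O(1/K)$, the iterate $\hat\theta_{t-1}$ has the sign of $\theta_{t-1}^*$. Step 1 then puts all its mass on $x=\theta_{t-1}^*$, which is the less informative point at time $t$. On this event,

$$2\tau_t^2(\bar\Gamma_t)=\kappa\triangleq\frac{\frac12\sigma'(0)+\frac12\sigma'(2)}{\frac14\sigma'(0)+\frac34\sigma'(2)}>\frac54 .$$

By (14), $\mathbb EF_t(\hat\theta_t)=(\kappa+o(1))\varepsilon$ as $\varepsilon\to0$, uniformly in $t\ge2$. For small $\varepsilon$, the excess risk exceeds $5\varepsilon/4$ at every time $t\ge2$. ∎
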